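# A TWO-SAMPLE TEST THAT DETECTS WHATEVER DISTANCE RANKS CAN DETECT, UNIFORMLY IN THE DIMENSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We introduce a rank characteristic distance between two distributions, built from the neighbour ranks of a random number of points drawn from the pooled data. Suppose that some test based on the ordering of the interpoint distances has power exceeding its level by $\delta$, with $n$ observations per sample. We prove that the permutation test based on the new distance then reaches any prescribed power with $(2n/\delta)^{O(n)}$ observations, in every dimension $p$ and with no assumption on the populations. The same holds against all rigid-motion invariant tests when both populations contain an isotropic normal component, the squared distances within one population fluctuate on the scale $\sqrt p$ of that component, and $p\ge 8n+6$. In contrast, every bounded discrepancy of fixed order in the distances tends to zero along some detectable sequence of normal mixtures. The growth in $n$ is unavoidable: for $p\ge n^2$ and fixed error probabilities, the smallest sample size with which one test can match all $n$-sample rank tests is $n^{(8/3+o(1))n}$.

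*Key words and phrases:* Characteristic distance, closeness testing, high dimension low sample size, interpoint distances, permutation test.

## 1. Introduction

A test of homogeneity is called omnibus if it is consistent against every fixed alternative. This property says little when the dimension is much larger than the sample size, because the alternative then changes with the dimension. Some sequences of alternatives are invisible to every test, so a high-dimensional omnibus test can only be asked to detect those that are detectable.

Most nonparametric procedures for such data use interpoint distances. They include graph-based tests (Friedman and Rafsky, 1979; Henze, 1988; Chen and Friedman, 2017), the energy distance (Székely and Rizzo, 2004), the maximum mean discrepancy (Gretton et al., 2012) and the ball divergence (Pan et al., 2018). In fixed dimension they are supported by the theorem of Maa, Pearl and Bartoszyński (1996): under regularity conditions, two distributions are equal if the within-sample and between-sample distances have the same law.

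Their high-dimensional theory has been developed one statistic at a time. Zhu and Shao (2021) and Chakraborty and Zhang (2021) showed that Euclidean energy and kernel tests essentially see only means and total variances when the samples are small. Yan and Zhang (2023) related the order of the moments seen to the sample size. Biswas and Ghosh (2014) and Sarkar, Biswas and Ghosh (2020) repaired particular failures, and Chen (2026) surveys many further repairs. Banerjee and Ghosh (2022) proved that the ball divergence test is consistent, whatever the dimension, as long as the divergence does not decay too fast. These results describe what a given statistic detects. They do not say whether anything detectable has been left out.

Li, Shi and Zhang (2026) sought a measure that characterizes homogeneity completely and remains informative in high dimension. Their characteristic distance compares two characteristic functions at frequencies drawn from the data, namely standardized differences of two observations. We show that no fixed number of observations suffices for this purpose, and that a random number does. Our contributions are as follows.

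- **Completeness for rank tests.** One explicit distance is bounded below in terms of the power of any test that uses the ordering of the interpoint distances. The bound is free of the dimension and requires no assumptions (Theorem 1).

- **Completeness for invariant tests.** Under a noise condition and a concentration condition, and for $p\ge 8n+6$, the bound extends to every test invariant under rigid motions (Theorem 3). Any alternative against which such tests have nontrivial power at a fixed sample size is then detected by our test as soon as the sample size diverges, however slowly (Corollary 2).

- **No fixed order suffices.** For every $k$, there are detectable normal mixtures for which the distances among any $k$ observations asymptotically carry no information about the labels (Theorem 4).

- **The sharp cost of completeness.** For $p\ge n^2$, matching all rank tests that use $n$ observations per sample takes $n^{(8/3+o(1))n}$ observations (Theorem 5). Our closed-form test attains this order up to the constant in the exponent.

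Several ideas are borrowed. Comparing one test with all invariant tests tailored to the alternative is the competitive viewpoint of Acharya et al. (2012), who treated discrete distributions up to relabelling. Comparing two points through their relations to third points underlies the similarity distance for graphons (Lovász and Szegedy, 2010) and the dissimilarity of Sarkar, Biswas and Ghosh (2020). The ball divergence and distance profiles (Dubey, Chen and Müller, 2024) use one reference point at a time. Our proofs also use the standard hybrid argument, Reed–Solomon codes, and known bounds for discrete closeness testing.

Section 2 defines the distance. Section 3 gives the results valid in every dimension, and Section 4 treats growing dimension. Section 5 contains examples and the computational cost, and Section 6 discusses limitations. All proofs are in the Supplementary Materials at the end of the paper.

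## 2. Rank characteristic distance

Let $X\sim P$ and $Y\sim Q$ be random vectors in $\mathbb R^p$. We test
$$H_0:P=Q\qquad\text{versus}\qquad H_1:P\ne Q .$$
Write $M=(P+Q)/2$ and $\rho(x,y)=\|x-y\|$. We use samples of equal size, since surplus observations can be discarded. Tests may be randomized, and "level $\alpha$" means level at most $\alpha$ under every null distribution. For points $z$ and $y$, put
$$F_z(t)=M\{x:\rho(z,x)<t\}+\tfrac12M\{x:\rho(z,x)=t\},\qquad r(z,y)=F_z(\rho(z,y)).$$
Thus $r(z,y)$ is the mid-rank of $y$ among the neighbours of $z$.

**Definition 1.** (Rank characteristic distance)
Let $Z_1,Z_2,\ldots\sim M$, let $\xi_j,\xi_j'$ be standard Cauchy variables, and let $\Pr(K=k)=2^{-k}$ for $k\ge1$, all independent. Define the random function
$$T(y)=\sum_{j=1}^K\{\xi_j\,r(Z_j,y)+\xi_j'\,r(y,Z_j)\}.$$
The rank characteristic distance is
$$RCD(P,Q)=E\left|\int e^{iT(y)}\,dP(y)-\int e^{iT(y)}\,dQ(y)\right|^2. \tag{2.1}$$

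We call the $Z_j$ anchors. The distance needs no moments and no standardizing constant.

**Proposition 1.** *For $Z\sim M$, let*
$$c(y,y')=E\exp\{-|r(Z,y)-r(Z,y')|-|r(y,Z)-r(y',Z)|\},\qquad \kappa=\frac{c}{2-c}.$$
*Then $RCD(P,Q)=\iint\kappa\,d(P-Q)\,d(P-Q)$. Moreover, $RCD(P,Q)=0$ if and only if $P=Q$.*

**Remark 1.** The distance $CD$ of Li, Shi and Zhang (2026) uses the frequency $(X-X')/\sigma$, where $\sigma^2=\mathrm{Var}\langle X'',X-X'\rangle$, together with its analogue for $Y$. Their Proposition 1, which asserts that $CD=0$ only when $P=Q$, needs additional assumptions. Let $a=1/(2\pi)$, let $V$ be a centred Bernoulli variable with variance $a^2$, and take $X=V+a$ and $Y=V-a$ in law. Then $\sigma=2a^2$ for both populations, so the frequencies are $0$ and $\pm\pi/a$. The two characteristic functions differ by $2i\sin(at)Ee^{itV}$, which vanishes at these frequencies. Hence $CD=0$, although the means are two standard deviations apart.

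**Definition 2.** (Empirical rank characteristic distance)
Let $Z_1,\ldots,Z_{2N}$ be the pooled sample $X_1,\ldots,X_N,Y_1,\ldots,Y_N$. Put $\epsilon_i=1$ for $i\le N$ and $\epsilon_i=-1$ otherwise. With $\rho_{ij}=\rho(Z_i,Z_j)$, define
$$\hat r_{ij}=\frac1{2N}\sum_{l=1}^{2N}\left(1\{\rho_{il}<\rho_{ij}\}+\tfrac12\,1\{\rho_{il}=\rho_{ij}\}\right),\qquad
\hat c_{ij}=\frac1{2N}\sum_{l=1}^{2N}e^{-|\hat r_{li}-\hat r_{lj}|-|\hat r_{il}-\hat r_{jl}|},$$
and
$$RCD_N=\frac1{N^2}\sum_{i,j=1}^{2N}\epsilon_i\epsilon_j\,\frac{\hat c_{ij}}{2-\hat c_{ij}}. \tag{2.2}$$

This is (2.1) evaluated at the two empirical distributions. The *RCD test* rejects when the permutation $p$-value of $RCD_N$ is at most $\alpha$.

We next specify the competitors.

**Definition 3.** (Comparison test)
A test $\phi$ based on $n$ observations per sample is a *comparison test with $\ell$ cut points* if, for some constants $t_1,\ldots,t_\ell$, it is a function of the signs of all the differences $\rho_{ij}-\rho_{i'j'}$ and $\rho_{ij}-t_h$. Indices may coincide, and the sign of zero is zero. When $\ell=0$ we call $\phi$ a *rank test*. The *advantage* of any test at $(P,Q)$ is
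$$\left|E_{P^n\otimes Q^n}\,\phi-E_{M^{2n}}\,\phi\right|.$$

A level-$\alpha$ test with power at least $\alpha+\delta$ has advantage at least $\delta$. The nearest-neighbour, minimum spanning tree, generalized edge-count and ball divergence permutation tests are rank tests, and so is the RCD test. Cut points allow the distances to be read on any chosen grid. Both the test and its cut points may be designed with full knowledge of $P$ and $Q$.

## 3. Main theorems in arbitrary dimension

The central result is the following inequality.

**Theorem 1.** *Let $P$ and $Q$ be arbitrary. If a comparison test with $n$ observations per sample and $\ell$ cut points has advantage at least $\delta>0$ at $(P,Q)$, then*
$$RCD(P,Q)\ge\left\{\frac{\delta}{2^{12}\,n^2(n^2+\ell)}\right\}^{12n}.$$

The two ranks in Definition 1 play different roles in the proof. The rank $r(z,y)$ locates $\rho(y,z)$ among thresholds that do not depend on $y$. The rank $r(y,z)$ orders the distances from $y$ to different anchors. Together they approximately resolve every comparison involving $y$, however small the gaps between the distances are.

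Conversely, a positive value of $RCD$ can be detected at a sample size that depends only on that value and on the error probabilities.

**Theorem 2.** *For all $P$, $Q$ and $N$,*
$$E|RCD_N-RCD(P,Q)|\le 60N^{-1/2}.$$
*The RCD test has level $\alpha$. If $RCD(P,Q)>0$ and $N\ge4/\{\alpha\,RCD(P,Q)\}$, its power is at least $1-120/\{\sqrt N\,RCD(P,Q)\}$.*

Combining the two theorems gives a guarantee in which $p$ does not appear.

**Corollary 1.** *Under the assumption of Theorem 1, the RCD test has power at least $1-\beta$ whenever*
$$N\ge\frac{120^2}{\alpha\beta^2}\left\{\frac{2^{12}\,n^2(n^2+\ell)}{\delta}\right\}^{24n}.$$

Proposition 1 and the results of this section hold, with the same proofs, on every separable metric space.

## 4. Main theorems in the high-dimensional case

Call a test *invariant* if it is a measurable function of the distance matrix, that is, if it is unchanged by rigid motions of the data. The permutation tests based on the energy distance and on radial kernels are invariant. To compete with all invariant tests we use two conditions, in which $\tau>0$ and $B\ge1$.

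**(A1)** $P=P^0*N(0,\tau^2I_p)$ and $Q=Q^0*N(0,\tau^2I_p)$ for some distributions $P^0$ and $Q^0$.

**(A2)** $\mathrm{Var}\|X-X'\|^2\le B^2\tau^4p$, where $X,X'\sim P$ are independent.

The laws $P^0$ and $Q^0$ are otherwise arbitrary. For example, both conditions hold with $B=\sqrt8\,\lambda$ for normal populations whose covariance eigenvalues lie in $[\tau^2,\lambda\tau^2]$.

**Theorem 3.** *Assume (A1) and (A2), and let $n\ge2$ and $p\ge8n+6$. If an invariant test with $n$ observations per sample has advantage at least $\delta>0$ at $(P,Q)$, then*
$$RCD(P,Q)\ge\left(\frac{\delta^3}{CBn^6}\right)^{12n},$$
*where $C$ is an absolute constant.*

**Remark 2.** Some restriction on the competitors or the populations is necessary, even for $p=1$. Let $P$ and $Q$ put mass $1/2$ at the origin and spread the rest over $S$ given points of $(2,3)$. A distance larger than $2$ reveals one of these points. Tailored invariant tests therefore detect a fixed total variation gap with a bounded sample size. A single test for all such pairs needs order $S^{2/3}$ observations, by the bound quoted in Section S6.

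We can now characterize the sequences of alternatives that are detectable with small samples.

**Corollary 2.** *Fix $\alpha\in(0,1)$, and let $(P_p,Q_p)$ be any sequence of pairs of distributions on $\mathbb R^p$. The following statements are equivalent.*

*(a) $\liminf_{p\to\infty}RCD(P_p,Q_p)>0$.*

*(b) For some fixed $n$ and $\ell$, there are level-$\alpha$ comparison tests with $n$ observations per sample and $\ell$ cut points whose power has lower limit greater than $\alpha$.*

*(c) The power of the RCD test tends to one for every sequence of sample sizes $N_p\to\infty$.*

*If (A1) and (A2) hold with $B$ bounded in $p$, these are also equivalent to:*

*(d) For some fixed $n$, there are level-$\alpha$ invariant tests with $n$ observations per sample whose power has lower limit greater than $\alpha$.*

The number $K$ of anchors in Definition 1 is unbounded. The next theorem shows that it has to be.

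**Theorem 4.** *For every $k\ge2$ there are $P_p$ and $Q_p$, each a mixture of $k+2^{k-1}$ normal laws with covariance $I_p$, with the following properties.*

*(i) Take $k$ independent observations, each from $P_p$, $Q_p$ or $M_p=(P_p+Q_p)/2$. The total variation distance between the law of their distance matrix and its law under $M_p^k$ tends to zero as $p\to\infty$.*

*(ii) $\liminf_{p\to\infty}RCD(P_p,Q_p)>0$.*

Consider a population discrepancy $Eh_p$, where $h_p$ is a uniformly bounded function of the distances among $k$ observations and has mean zero under $M_p^k$. By (i), it tends to zero along this sequence. With $k=6$ this covers $CD$, the ball divergence, and the maximum mean discrepancy with a Gaussian kernel of any bandwidth. None of these discrepancies can replace $RCD$ in Corollary 2(a).

It remains to ask whether the sample size in Corollary 1 must grow so fast. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $\mathcal A_{n,p}$ be the set of pairs $(P,Q)$ on $\mathbb R^p$ against which some level-$\alpha$ rank test, with $n$ observations per sample, has power at least $1-\beta$. Let $N^*(n,p)$ be the smallest number of observations per sample with which a single level-$\alpha$ test has power at least $1-\beta$ throughout $\mathcal A_{n,p}$. This single test is unrestricted and may use the coordinates of the data.

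**Theorem 5.** *As $n\to\infty$, uniformly in $p\ge n^2$,*
$$\log N^*(n,p)=\left\{\tfrac83+o(1)\right\}n\log n .$$
*The upper bound holds uniformly in all $p\ge1$.*

By Corollary 1, the RCD test achieves $\log N=O(n\log n)$ on $\mathcal A_{n,p}$ without knowing $n$. The constant $8/3$ is attained by a different test, constructed in the proof.

## 5. Examples and computational complexity

### 5.1 Location, scale and covariance alternatives

Consider the following models.

1. $P=N(0,I_p)$ and $Q=N(\mu,I_p)$, with $\|\mu\|^2=\sqrt p$.
2. $P=N(0,I_p)$ and $Q=N(0,(1+p^{-1/2})I_p)$.
3. $P=N(0,\Sigma)$ and $Q=N(0,3I_p-\Sigma)$, where $p$ is even and $\Sigma$ is diagonal, with half its diagonal entries equal to $1$ and half equal to $2$.

Centre $\|X-X'\|^2$ and $\|X-Y\|^2$ at $E\|X-X'\|^2$, and divide by $\sqrt p$. Their limits are $N(0,8)$ and $N(1,8)$ in the first two models, and $N(0,20)$ and $N(0,18)$ in the third. In each model, a test with $n=2$ and one cut point therefore has advantage bounded away from zero. By Theorems 1 and 2, the RCD test is consistent for every $N_p\to\infty$. In the second model, by comparison, $CD\le2/p$.

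### 5.2 Computational complexity

The matrix $(\hat c_{ij})$ takes $O(N^2p+N^3)$ operations and does not depend on the labels. Each permutation then takes $O(N^2)$ operations. Permutations can also be avoided: the proof of Theorem 2 shows that rejecting when $RCD_N\ge2/(\alpha N)$ has level $\alpha$ and satisfies the same power bound.

## 6. Discussion

Corollary 2 gives a precise meaning to an omnibus test in high dimension, and the RCD test meets it. The guarantee is a worst-case one. Its constants are too large for planning a study, and we report no simulations. We do not claim optimal rates within particular families, such as normal location models. Theorem 4 concerns population discrepancies, and does not by itself bound the power of the corresponding permutation tests. The sharp value of $\log N^*(n,p)$ for $p<n^2$ remains open.

## Supplementary Materials

For $z=(z_1,\ldots,z_k)$, let $R_z(y)\in[0,1]^{2k}$ have coordinates $r(z_j,y)$ and $r(y,z_j)$, $j\le k$. Put
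$$\Delta_k(z)^2=E\left|\int e^{i\langle\xi,R_z(y)\rangle}\,d(P-Q)(y)\right|^2,$$
where $\xi$ has $2k$ independent standard Cauchy coordinates. Then
$$RCD(P,Q)=\sum_{k\ge1}2^{-k}\int\Delta_k^2\,dM^k. \tag{S.1}$$
We often use the inequalities $P\le2M$ and $Q\le2M$.

### S1. Two lemmas and the proof of Proposition 1

**Lemma 1.** *Let $W$ be a real random variable and $F(t)=\Pr(W<t)+\frac12\Pr(W=t)$. For all $t$ and all $\eta\ge0$,*
$$\Pr\{W\ne t,\ |F(W)-F(t)|\le\eta\}\le4\eta .$$

*Proof.* For $s>t$ we have $F(s)-F(t)\ge\frac12\Pr(t<W\le s)$. The set $\{s>t:F(s)-F(t)\le\eta\}$ is thus an increasing union of intervals $(t,s]$, each of probability at most $2\eta$. The side $s<t$ is symmetric. ∎

**Lemma 2.** *Let $G_1,\ldots,G_m$ be independent $N(0,I_d)$ vectors, with $m\ge2$ and $d\ge m+4$. The vector $(\|G_i-G_j\|^2)_{i<j}$ has a density $f$ satisfying*
$$\|f(\cdot+v)-f\|_{L^1}\le\frac{\|v\|_1}{2\sqrt{d-m-3}}\quad\text{for all }v.$$

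*Proof.* The Gram matrix $W$ has the Wishart density $g\propto(\det W)^{(d-m-1)/2}e^{-\mathrm{tr}W/2}$. Extended by zero, $g$ is continuously differentiable. For $i<j$ we have $\partial_{ij}\log g=(d-m-1)(W^{-1})_{ij}$. The inverse Wishart moment formula (von Rosen, 1988) gives
$$E\{(W^{-1})_{ij}^2\}=\{(d-m)(d-m-1)(d-m-3)\}^{-1}.$$
By the Cauchy–Schwarz inequality, $\int|\partial_{ij}g|\le(d-m-3)^{-1/2}$.

Since $\|G_i-G_j\|^2=W_{ii}+W_{jj}-2W_{ij}$, the shift $v$ is produced by shifting each off-diagonal entry $W_{ij}$ by $-v_{ij}/2$. Sum the resulting bounds over $i<j$. ∎

*Proof of Proposition 1.* Since $Ee^{i\xi u}=e^{-|u|}$ for a standard Cauchy $\xi$,
$$Ee^{i\{T(y)-T(y')\}}=\sum_{k\ge1}2^{-k}c(y,y')^k=\kappa(y,y').$$
This proves the formula. Clearly $P=Q$ implies $RCD=0$.

Suppose that $RCD=0$. By (S.1), for $M^\infty$-almost every sequence $(z_j)$, the sequence $(r(z_j,y))_{j\ge1}$ has the same law under $P$ and $Q$. Choose such a sequence that is dense in the support of $M$. By Lemma 1 with $\eta=0$, the ball $\{y:\rho(z_j,y)\le t\}$ differs from $\{y:r(z_j,y)\le F_{z_j}(t)\}$ by an $M$-null set. So $P$ and $Q$ agree on finite intersections of these balls. These intersections form a $\pi$-system generating the Borel sets of the support, and hence $P=Q$. ∎

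### S2. Proof of Theorem 1

Put $k=2n-1$.

*Step 1: reduction to one observation.* Pass from $M^{2n}$ to $P^n\otimes Q^n$ by changing the law of one observation at a time. Since $P-M=M-Q=(P-Q)/2$, each change alters $E\phi$ by
$$\pm\frac12\iint\phi(z,y)\,d(P-Q)(y)\,d\Lambda_i(z).$$
Here $y$ is the $i$th observation, $z$ lists the other $k$, and $\Lambda_i$ is a product of $k$ factors from $\{P,Q,M\}$. There are $2n$ changes, so some $\Lambda=\Lambda_i$ satisfies
$$\left|\iint\phi(z,y)\,d(P-Q)(y)\,d\Lambda(z)\right|\ge\frac\delta n. \tag{S.2}$$

*Step 2: recovering the comparisons from rounded ranks.* Given $z$, the value $\phi(z,y)$ is determined by signs of two kinds:

- (I) the sign of $\rho(z_j,y)-t$, where $t$ is zero, a distance between two anchors, or a cut point;
- (II) the sign of $\rho(y,z_j)-\rho(y,z_l)$, where $j<l$.

Their number is at most $k\{\binom k2+1+\ell\}+\binom k2\le J$, where $J=4n(n^2+\ell)$.

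To a sign of kind (I) attach the number $r(z_j,y)-F_{z_j}(t)$. To a sign of kind (II) attach $r(y,z_j)-r(y,z_l)$. The attached number is zero if the sign is zero. When the attached number is nonzero it has the correct sign, because $F_{z_j}$ and $F_y$ are nondecreasing.

Let $L\ge1$ be an integer, let $\Gamma=\{0,1/L,\ldots,1\}$, and let $\psi(v)=(1-L|v|)_+$. Round the coordinates of $R_z(y)$ independently, sending $v$ to $u\in\Gamma$ with probability $\psi(v-u)$. Each coordinate moves by at most $1/L$, so the rounded vector estimates each attached number to within $2/L$. Declare the sign to be zero if the estimate is at most $2/L$ in absolute value. Otherwise use the sign of the estimate.

An error requires a nonzero true sign whose attached number is at most $4/L$ in absolute value. We bound the probability of this event by Lemma 1.

- For kind (I), condition on $z$ and take $W=\rho(z_j,y)$.
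- For kind (II), condition on $y$ and $z_l$, and take $W=\rho(y,z_j)$ and $t=\rho(y,z_l)$.

In both cases only one point remains random. The probability is at most $16/L$ if that point has law $M$, and at most $32/L$ if it has law $P$ or $Q$.

For $u\in\Gamma^{2k}$, let $g_z(u)\in[0,1]$ be the value of $\phi$ at the signs declared from $u$. Set $g_z(u)=0$ if no configuration has those signs. Averaging over the rounding gives
$$\tilde\phi(z,y)=\sum_{u\in\Gamma^{2k}}g_z(u)\prod_{a=1}^{2k}\psi(R_{z,a}(y)-u_a).$$
By the union bound,
$$\iint|\phi-\tilde\phi|\,d(P+Q)\,d\Lambda\le\frac{64J}L. \tag{S.3}$$

*Step 3: a Fourier bound.* Let $\hat\psi(x)=\int\psi(v)e^{-ixv}dv$ and $\omega(x)=\frac12(1+x^2)\hat\psi(x)$. For a standard Cauchy $\xi$, Fourier inversion and Plancherel's identity give
$$\psi(v)=E\{\omega(\xi)e^{i\xi v}\},\qquad E|\omega(\xi)|^2=\frac12\int(\psi^2+\psi'^2)=L+\frac1{3L}\le2L.$$
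Apply this in each of the $2k$ coordinates and use the Cauchy–Schwarz inequality. For every $u$,
$$\left|\int\prod_a\psi(R_{z,a}(y)-u_a)\,d(P-Q)(y)\right|\le(2L)^k\Delta_k(z).$$
There are at most $(2L)^{2k}$ points $u$, so $|\int\tilde\phi\,d(P-Q)|\le(2L)^{3k}\Delta_k(z)$. Moreover, $\Lambda\le2^kM^k$, and so (S.1) gives
$$\int\Delta_k\,d\Lambda\le\left(2^k\int\Delta_k^2\,dM^k\right)^{1/2}\le2^k\sqrt{RCD}.$$

Combining these bounds with (S.2) and (S.3), we obtain
$$\frac\delta n\le\frac{64J}L+(4L)^{3k}\sqrt{RCD}.$$
Choose $L=\lceil128nJ/\delta\rceil$. Then
$$\sqrt{RCD}\ge\frac{\delta}{2n}(4L)^{-3k}\ge(4L)^{-6n}.$$
Since $4L\le2^{12}n^2(n^2+\ell)/\delta$, the theorem follows. ∎

### S3. Proof of Theorem 2

Let $g$ take values in $[0,1]$, and let $Z_A$ denote at most two of the observations. We claim that
$$E\left|\frac1{2N}\sum_lg(Z_l;Z_A)-\int g(z;Z_A)\,dM(z)\right|\le e_N:=\frac1N+\frac1{\sqrt{8N}}.$$
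To see this, replace $Z_l$ in the first argument by an independent copy for each $l\in A$. This changes the average by at most $1/N$. Given $Z_A$, the new average has the stated mean and has variance at most $1/(8N)$.

It follows that $E|\hat r_{ij}-r(Z_i,Z_j)|\le e_N$. Each summand of $\hat c_{ij}$ is 1-Lipschitz in each of its four ranks, so $E|\hat c_{ij}-c(Z_i,Z_j)|\le5e_N$. The map $c\mapsto c/(2-c)$ is 2-Lipschitz on $[0,1]$. Therefore
$$E|RCD_N-V_N|\le40e_N,\qquad V_N=N^{-2}\sum_{i,j}\epsilon_i\epsilon_j\kappa(Z_i,Z_j).$$

Regard $\Psi(y)=e^{iT(y)}$ as a unit vector in the $L^2$ space of the random function $T$. Then $V_N=\|\hat m\|^2$ and $RCD=\|m\|^2$, where $\hat m=N^{-1}\sum_i\epsilon_i\Psi(Z_i)$ and $m=E\hat m$. Both norms are at most $2$, and $E\|\hat m-m\|^2\le2/N$. Hence $E|V_N-RCD|\le4\sqrt{2/N}$. Finally, $40e_N+4\sqrt{2/N}\le60/\sqrt N$.

The level follows from exchangeability. Every relabelled statistic is nonnegative, being the $RCD$ of two empirical laws. Under a uniform relabelling, $E\epsilon_i\epsilon_j<0$ for $i\ne j$. The kernel in (2.2) is nonnegative and has unit diagonal, so the permutation mean is at most $2/N$.

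By Markov's inequality, the $p$-value is at most $\alpha$ whenever $RCD_N\ge2/(\alpha N)$. If $N\ge4/(\alpha\,RCD)$, this holds on the event $RCD_N\ge RCD/2$. The complement of that event has probability at most $120/(\sqrt N\,RCD)$. ∎

### S4. Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* Rescale so that $\tau=1$. Put $m=2n$ and $s=\binom m2$, and let $D\in\mathbb R^s$ be the vector of squared distances.

Under both $P^n\otimes Q^n$ and $M^{2n}$ we may write $Z_i=U_i+G_i$, where the $G_i$ are standard normal and independent of the $U_i$. Condition on the $U_i$, and choose an $m$-dimensional subspace containing them. The orthogonal complement contributes to $D$ an independent summand with the law in Lemma 2, where $d=p-m$.

Since $d-m-3\ge p/2$, the densities $f_1$ and $f_0$ of $D$ under the two laws satisfy
$$\|f_b(\cdot+te)-f_b\|_{L^1}\le|t|/\sqrt p,\qquad b=0,1,$$
for every coordinate vector $e$.

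Partition $\mathbb R^s$ into grid cubes of side $h=\delta\sqrt p/(4s)$, and let $\bar f_b$ be the average of $f_b$ over each cube. Averaging in one coordinate changes $f_b$ in $L^1$ by at most
$$h^{-1}\int_{-h}^h|t|\,p^{-1/2}\,dt=h/\sqrt p.$$
Each such averaging is an $L^1$ contraction, so $\|f_b-\bar f_b\|_{L^1}\le sh/\sqrt p=\delta/4$. By hypothesis, $\frac12\|f_1-f_0\|_{L^1}\ge\delta$. Thus the union of cubes $A=\{\bar f_1>\bar f_0\}$ satisfies
$$\int_A(f_1-f_0)\ge3\delta/4 .$$

Let $\varepsilon=\delta/(32s)$. Let $I$ be the closed interval with centre $E\|X-X'\|^2$ and half-length $B\sqrt{p/\varepsilon}$. By (A2), $\Pr(\|X-X'\|^2\notin I)\le\varepsilon$. Let $Z,Z'\sim M$ be independent. There are two cases.

*Case 1: $\Pr(\|Z-Z'\|^2\notin I)>2\varepsilon$.* The test $1\{\|X_1-X_2\|^2\notin I\}$ has two cut points and advantage at least $\varepsilon$.

*Case 2: $\Pr(\|Z-Z'\|^2\notin I)\le2\varepsilon$.* Under the alternative, the law of each pair is at most $4M^2$, so $\Pr(D\notin I^s)\le8s\varepsilon=\delta/4$. The test $1\{D\in A\cap I^s\}$ then has advantage at least $\delta/2$. It is a comparison test, and its number of cut points is at most
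$$\frac{2B\sqrt{p/\varepsilon}}{h}+3\le C'Bn^3\delta^{-3/2}$$
for an absolute constant $C'$.

In both cases Theorem 1 gives the stated bound. ∎

*Proof of Corollary 2.* Theorem 1 shows that (b) implies (a), and Theorem 2 shows that (a) implies (c).

Suppose that (b) fails. The RCD test is a rank test, so there are $p_1<p_2<\cdots$ such that its power with $n$ observations per sample in dimension $p_n$ is at most $(1+\alpha)/2$. Taking $N_p=n$ for $p_n\le p<p_{n+1}$ shows that (c) fails.

Finally, (b) implies (d), and (d) implies (a) by Theorem 3. ∎

### S5. Proof of Theorem 4

For $p>k$, let an observation be $U+G$, where $G\sim N(0,I_p)$ is independent of $U$.

- With probability $1/2$ the observation is *far*, and $U=\sqrt p\,e_a$ for an axis $a$ uniform on $\{1,\ldots,k\}$.
- Otherwise it is *near*, and $U=(s,0,\ldots,0)$ with $s\in\{-1,1\}^k$.

The vector $s$ is uniform on $\{\prod_as_a=1\}$ under $P_p$, and uniform on $\{\prod_as_a=-1\}$ under $Q_p$. Under $M_p$ it is uniform on the whole cube. In all three cases, any $k-1$ of its coordinates are independent fair signs.

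(i) Condition on which observations are far and on their axes. The law of this information does not depend on the labels. If all $k$ observations are far, the conditional laws coincide. Otherwise the set $A$ of axes used has at most $k-1$ elements.

Split the vector of squared distances as $D=D_A+D'+D''$, according to the coordinates in $A$, those in $\{1,\ldots,k\}\setminus A$, and the last $p-k$. The law of $D_A$ does not depend on the labels, and the law of $D'$ does not depend on $p$. The term $D''$ is independent of $(D_A,D')$ and has the law in Lemma 2.

For large $p$, the total variation distance between the laws of $D$ and $D_A+D''$ is therefore at most
$$E\min\{1,\|D'\|_1/\sqrt{p-2k-3}\},$$
which tends to zero. The law of $D_A+D''$ does not depend on the labels, and (i) follows.

(ii) After division by $p$, a squared distance converges in probability to $4$ for far observations on different axes, to $3$ for a far and a near observation, and to $2$ in the remaining cases. Let $\mathcal E$ be the event that
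$$\|X_i-X_j\|^2>3.5p\quad(i<j\le k),\qquad 2.5p<\|X_{k+1}-X_j\|^2<3.5p\quad(j\le k).$$
Define
$$H=1_{\mathcal E}\prod_{j=1}^k\mathrm{sign}(3p-\|X_{k+1}-X_j\|^2).$$
Up to an event of probability $o(1)$, $\mathcal E$ says that $X_{k+1}$ is near and that $X_1,\ldots,X_k$ are far, on distinct axes $a_1,\ldots,a_k$. This has probability $\pi_k=2^{-k-1}k!/k^k$.

Given such a configuration,
$$\frac{3p-\|X_{k+1}-X_j\|^2}{\sqrt p}=2s_{a_j}+\zeta_j+o_P(1),$$
where
$$\zeta_j=\frac{2p-\|G_{k+1}-G_j\|^2}{\sqrt p}+2\langle e_{a_j},G_{k+1}-G_j\rangle .$$
The vector $\zeta$ is independent of $s$ and converges in law to a normal vector $\zeta^\infty$. This limit is nondegenerate, because the second terms are independent $N(0,8)$ variables and are asymptotically independent of the first terms.

The density of $s$ under $P_p$, relative to the uniform law, is $1+\prod_as_a$. For a fair sign $s_a$ and $|x|\ne2$, we have $E\{s_a\,\mathrm{sign}(2s_a+x)\}=1\{|x|<2\}$. Hence
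$$E_{P_p^{k+1}}H-E_{M_p^{k+1}}H\longrightarrow\pi_k\Pr\left(\max_j|\zeta_j^\infty|<2\right)>0 .$$
Apply Theorem 1 to the test $(1+H)/2$, which has $n=k+1$ and three cut points. ∎

### S6. Proof of Theorem 5

We use the following result (Valiant, 2011; Chan et al., 2014). Consider testing $\theta=\theta'$ against $d_{TV}(\theta,\theta')\ge\varepsilon$, for unknown distributions on a known set of $S$ points, with both error probabilities at most $1/3$. Then
$$O(S^{2/3}\varepsilon^{-4/3}+S^{1/2}\varepsilon^{-2})$$
observations suffice. There are also constants $\varepsilon_0,c_0>0$ such that $c_0S^{2/3}$ observations are necessary when $\varepsilon=\varepsilon_0$ and $S$ is large.

Call the array of signs of the differences $\rho_{ij}-\rho_{i'j'}$ the *pattern* of a configuration.

*Upper bound.* Put $\delta=1-\alpha-\beta$, and fix $2n-1$ anchors $z$. The pattern of $(z,y)$ is obtained by inserting the $2n-1$ distances from $y$, one at a time, into an ordered list of at most $\binom{2n}2$ distinct values. Allowing for ties, each insertion has at most $4n^2$ outcomes. The pattern therefore ranges over a known set of size at most $S=(4n^2)^{2n}$.

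Let $v(z)$ be the total variation distance between the laws of this pattern for $y\sim P$ and $y\sim Q$. If $(P,Q)\in\mathcal A_{n,p}$, then (S.2) gives $\int v\,d\Lambda_i\ge\delta/n$ for some $i\le2n$. As $v\le1$, it follows that
$$\Lambda_i\{v\ge\delta/(2n)\}\ge\delta/(2n).$$

For every $i$, draw $\lceil(2n/\delta)\log(2/\beta)\rceil$ independent anchor sets from $\Lambda_i$, simulating $M$ with a fair coin. With probability at least $1-\beta/2$, one of these sets has $v\ge\delta/(2n)$.

For each anchor set, apply the discrete test with $\varepsilon=\delta/(2n)$ to the patterns of fresh observations. A majority vote over $O(\log n)$ repetitions makes its error probability at most $\min(\alpha,\beta/2)$ divided by the number of anchor sets. Reject if any of these tests rejects.

This procedure has level $\alpha$ and power at least $1-\beta$. It uses $n^{O(1)}S^{2/3}=n^{(8/3+o(1))n}$ observations.

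*Lower bound.* Let $n$ be large. Choose a prime $q$ between $n^2/(2\log^2n)$ and $n^2/\log^2n$, and put
$$\gamma=1/\log n,\qquad k=\lfloor(2-4\gamma)n\rfloor,\qquad \eta=1/(2q^2).$$
Let $\mathcal C$ be the set of polynomials over $\mathbb F_q$ of degree less than $k$. Its size $S=q^k$ satisfies $\log S=(4+o(1))n\log n$. Write $[a]\in\{0,\ldots,q-1\}$ for the residue of $a$.

*Step 1: the points.* The $q\times q$ matrix with unit diagonal and off-diagonal entries $-\eta[a+b]$ has all eigenvalues at least $1/2$, by diagonal dominance. It is therefore the Gram matrix of a basis $(v_a)_{a\in\mathbb F_q}$ of $\mathbb R^q$.

For $f\in\mathcal C$, define $x_f\in\mathbb R^q$ by $\langle x_f,v_a\rangle=-\eta[f(a)]$ for all $a$. Then $\|x_f\|^2\le2\eta^2q^3=1/(2q)$. Put
$$y_f=\left(x_f,\sqrt{1-\|x_f\|^2}\right),$$
and give each $v_a$ a last coordinate equal to zero. These unit vectors lie in $\mathbb R^{q+1}\subset\mathbb R^p$ and satisfy
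$$\|v_a-v_b\|^2=2+2\eta[a+b]\ \ (a\ne b),\qquad\|y_f-v_a\|^2=2+2\eta[f(a)],\qquad\|y_f-y_g\|^2<2. \tag{S.4}$$
For a distribution $\theta$ on $\mathcal C$, let
$$P_\theta=\frac{1-\gamma}q\sum_a\delta_{v_a}+\gamma\sum_f\theta(f)\,\delta_{y_f}.$$

*Step 2: decoding from ranks.* Call a configuration of $2n$ of these points *good* if the following three conditions hold.

1. All $q$ values $2+2\eta j$, $0\le j<q$, occur as squared distances.
2. At least $k$ distinct points $v_a$ occur.
3. The number of $y$-points, counted with multiplicity, exceeds the multiplicity of every $v_a$.

We show that a good configuration is determined by its pattern. By condition 1 and (S.4), the $q$ largest distinct squared distances are the numbers $2+2\eta j$. The pattern thus reveals the value of every squared distance that is at least $2$.

Having squared distance less than $2$ is an equivalence relation on the observations. By condition 3, its unique largest class consists of the $y$-points. Each other class consists of copies of one $v_a$.

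Three distinct points $v_a,v_b,v_c$ reveal
$$2a=(a+b)+(a+c)-(b+c),$$
and hence $a$, since $q$ is odd. Finally, each $y_f$ reveals $f(a)$ at $k$ distinct known arguments, which determines $f$.

*Step 3: good configurations are typical.* Draw $n$ observations from $P_\theta$ and $n$ from $P_{\theta'}$. The following estimates are uniform in $\theta$ and $\theta'$.

With probability tending to one, the number of $y$-points lies in $[\gamma n,3\gamma n]$. The number of pairs of equal $v$-points has mean at most $2n^2/q\le4\log^2n$, so it is at most $\log^3n$ with probability tending to one. These two facts give conditions 2 and 3. They also show that, with probability tending to one, the first sample contains at least $n/2$ distinct $v$-points.

Condition on such a first sample, and fix $j$. Each observation of the second sample has squared distance $2+2\eta j$ from one of those points with probability at least
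$$(1-\gamma)(n/2-1)/q\ge n/(4q).$$
Condition 1 therefore fails with conditional probability at most $q\exp\{-n^2/(4q)\}$, which tends to zero.

*Step 4: a tailored rank test.* Suppose that $d_{TV}(\theta,\theta')\ge\varepsilon_0$, and choose $\mathcal H\subset\mathcal C$ with $\theta(\mathcal H)-\theta'(\mathcal H)\ge\varepsilon_0$. For arbitrary data, set $b_i=1$ if the pattern is that of a good configuration whose $i$th point is $y_f$ with $f\in\mathcal H$. Set $b_i=0$ otherwise. Reject when
$$\sum_{i\le n}b_i-\sum_{i>n}b_i\ge\varepsilon_0\gamma n/2 .$$

By Step 2, this is a well-defined rank test. Under any null distribution the $b_i$ are exchangeable, so the statistic has second moment $2n(Eb_1^2-Eb_1b_2)\le2n$. The level is thus at most $8/(\varepsilon_0^2\gamma^2n)$, which tends to zero.

Under $(P_\theta,P_{\theta'})$, Step 3 shows that the statistic equals a difference of two independent binomial counts with probability tending to one. This difference has mean at least $\varepsilon_0\gamma n$ and variance at most $2n$, so the power tends to one. For all large $n$, every such pair therefore belongs to $\mathcal A_{n,p}$.

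*Step 5: reduction.* An observation from $P_\theta$ can be simulated from one observation from $\theta$. A test attaining $N^*(n,p)$ thus tests $\theta=\theta'$ against $d_{TV}(\theta,\theta')\ge\varepsilon_0$ with level $\alpha$ and power at least $1-\beta>\alpha$. A number of repetitions depending only on $\alpha$ and $\beta$ reduces both error probabilities to $1/3$. Consequently, for some $c_{\alpha,\beta}>0$,
$$N^*(n,p)\ge c_{\alpha,\beta}\,S^{2/3}=n^{(8/3+o(1))n}.\qquad∎$$
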